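\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\clr}{\mathcal{L}}
\newcommand{\lr}{\overline{\mathcal{L}}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\APX}{\textsf{APX}}
\newcommand{\netlearn}{\textsc{Network Learning}}
\newcommand{\netopt}{\textsc{Opt Network Learning}}
\newcommand{\maxcut}{\textsc{Max-Cut}}

\title{A Short Proof that Maximizing Truth Learning\\ in a Social Network is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential learning on a network, agents guess a hidden bit one at a time, each using a noisy signal and the guesses of her earlier neighbors.
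\'Uradn\'ik, Wang and Gao proved that choosing the order to maximize the expected number of correct guesses is \NP-hard, both for Bayesian agents and for agents who take a majority vote.
Their proof uses a separate gadget for each rule and a computer-checked case analysis.
We give one short reduction from \maxcut{} that covers both rules.
The only probability it needs is that of a correct majority among three independent votes.
The reduction works for every fixed signal accuracy, on networks of in-degree at most two, and it also gives \APX-hardness for both rules.
\end{abstract}

\noindent\textbf{Keywords:} Sequential Learning, Social Networks, Bayesian Agents, Majority Rule, NP-hardness, Max-Cut

\section{Introduction}

People who decide one after another can profit from seeing earlier decisions, but they can also be misled by them.
A few early mistakes may persuade even rational agents to disregard their own evidence~\cite{Ban,BHW}.
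When each person sees only her neighbors in a network, the quality of the group's decisions depends on who goes first.
This raises the algorithmic problem of finding the best order.

\paragraph{Our Model.}
We work in the model of \'Uradn\'ik, Wang and Gao~\cite{UWG}.
The agents are the vertices of a directed graph, and each holds a private signal that equals a hidden bit with probability $p$.
In a prescribed order, each agent combines her signal with the announcements of her earlier in-neighbors and announces a guess.
She does so either by Bayesian inference or by majority vote.
The learning rate of the order is the expected fraction of correct guesses.

\paragraph{Our Results.}
We give a simpler proof of the main result of~\cite{UWG}: under either rule, it is \NP-hard to decide whether some order reaches a given learning rate (their Theorems 3.1 and 4.1).

The original proof reduces from 3-SAT.
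Each clause becomes a triangle of agents who observe one another, so their guesses are correlated and their internal order must be optimized.
The resulting learning rates are polynomials in $p$ of degree up to 17, compared with the help of computer algebra.
The two rules need different clause gadgets, and $p$ is taken close to $1$ so that the number of true literals in a satisfied clause has little effect.

In our reduction every agent sees at most two others, and her inputs are independent given the hidden bit.
One lemma about three votes then describes all agents under both rules.
The optimal learning rate turns out to be an increasing affine function of the maximum cut of the input graph, so no error terms need to be controlled.

The argument also gives more.
Hardness holds for every fixed $p\in(\frac12,1)$ under both rules, whereas the fixed-accuracy theorem of~\cite[Theorem 3.10]{UWG} is for Bayesian agents with $p>\sqrt{7/8}$.
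We also obtain \APX-hardness under both rules; the Bayesian case is~\cite[Theorem 5.1]{UWG}, and the majority case is suggested there without proof.

\paragraph{Related Literature.}
The closest work is~\cite{UWG}, and we know of no other proof of its theorem.
We take from it the idea of storing a bit in the order of two agents who observe each other, and of reading that bit from downstream gadgets.
Our cell is theirs with its shared dummy agent split in two.
Our edge gadget imitates the standard encoding of a cut edge $xy$ by the two clauses $x\lor y$ and $\lnot x\lor\lnot y$.
The fact that a Bayesian weighs independent votes by their odds is classical~\cite{NP}, and we rederive the case we need.

The question of finding good orders comes from Lu, Chong, Lu and Gao~\cite{LCLG}, who study when the learning rate can tend to $1$.
Guo, Xiong and Gao~\cite{GXG} study random orders.
H\k{a}z\l{}a, Jadbabaie, Mossel and Rahimian~\cite{HJMR} show that computing Bayesian decisions is hard when opinions are exchanged repeatedly.
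In our networks every individual decision is easy to compute, and the difficulty lies only in choosing the order.

\section{Problem Statement}

We recall the definitions of~\cite{UWG}.

\begin{definition}[Social network]
A \emph{social network} $\mathcal N=(G,q,p)$ consists of a directed graph $G=(V,E)$ on $n$ agents, a prior $q\in(0,1)$, and a signal accuracy $p\in(\frac12,1)$.
The \emph{ground truth} $\theta\in\{0,1\}$ equals $1$ with probability $q$.
Given $\theta$, the private signals $s_v\in\{0,1\}$ are independent, and each equals $\theta$ with probability $p$.
\end{definition}

An \emph{ordering} is a bijection $\sigma\colon V\to\{1,\dots,n\}$.
Agent $v$ \emph{observes} agent $u$ if $uv\in E$ and $\sigma(u)<\sigma(v)$.
Her \emph{inputs} are $s_v$ and the announcements $a_u$ of the agents she observes.
She chooses her own announcement $a_v\in\{0,1\}$ by one of two rules.
\begin{itemize}
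\item Under the \emph{Bayesian rule} $\mu^B$, she knows $\mathcal N$ and $\sigma$ and announces the value of $\theta$ that is more probable given her inputs. A tie is settled by an independent fair coin.
\item Under the \emph{majority rule} $\mu^M$, she announces the more frequent value among her inputs. A tie is settled in favor of $s_v$.
\end{itemize}

\begin{definition}[Learning rates]
For a given network and rule, the \emph{cumulative learning rate} (CLR) of $\sigma$ is $\clr(\sigma)=\sum_{v\in V}\Pr[a_v=\theta]$, and its \emph{learning rate} (LR) is $\lr(\sigma)=\clr(\sigma)/n$.
Their maxima over all orderings are $\clr^*$ and $\lr^*$.
\end{definition}

\begin{definition}[The problems]
Fix a rule.
\netlearn{} asks, given $\mathcal N$ and $\varepsilon\in(0,1)$, whether $\lr^*\ge1-\varepsilon$.
\netopt{} asks, given $\mathcal N$, for an ordering that maximizes $\lr(\sigma)$.
\end{definition}

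As in~\cite{UWG}, our instances have $q=\frac12$.
Both rules then treat $0$ and $1$ symmetrically: by induction along the ordering, complementing $\theta$, all signals and all coins complements every announcement.
Hence $\Pr[a_v=\theta\mid\theta=0]=\Pr[a_v=\theta\mid\theta=1]$.
We call this number the \emph{accuracy} of $v$, so the CLR is the sum of all accuracies.
From now on, ``independent'' means independent given $\theta$.

\section{Proof of \NP-hardness for Both Models}

\begin{theorem}\label{thm:main}
\netlearn{} is \NP-hard under $\mu^B$ and under $\mu^M$.
This holds for $q=\frac12$ and every fixed rational $p\in(\frac12,1)$, even on graphs of in-degree at most two.
\end{theorem}

\subsection{Proof Idea}

Let $H$ be an undirected graph with $N$ vertices and $M\ge1$ edges, without loops but possibly with parallel edges.
For a vertex set $S$, let $\cut(S)$ count the edges with exactly one end in $S$, and let $\mc(H)=\max_S\cut(S)$.
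We reduce from \maxcut{}: given $H$ and an integer $0\le k\le M$, it is \NP-hard to decide whether $\mc(H)\ge k$~\cite{GJS}.

Each vertex of $H$ becomes two agents, of whom only the later can beat accuracy $p$.
Their order puts the vertex on one side of a cut.
Each edge becomes two listeners.
If the edge is cut, each listener hears one well-informed agent; otherwise one listener hears two and the other hears none.
A second well-informed voice helps less than the first, so cut edges are worth more.

\subsection{Graph Construction \& Notation}

\begin{definition}[The graph $G_H$]
The directed graph $G_H$ has the following parts (Figure~\ref{fig:graph}).
\begin{enumerate}
\item For each vertex $x$ of $H$, a \emph{cell} with two \emph{twins} $x^+,x^-$, two \emph{sources} $d_x^+,d_x^-$, and the arcs
\[ d_x^+\to x^+,\qquad d_x^-\to x^-,\qquad x^+\to x^-,\qquad x^-\to x^+. \]
\item For each edge $e=xy$ of $H$, two \emph{listeners} $e^+,e^-$ and the arcs
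\[ x^+\to e^+,\qquad y^+\to e^+,\qquad x^-\to e^-,\qquad y^-\to e^-. \]
\end{enumerate}
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,ag/.style={circle,draw,minimum size=23pt,inner sep=0pt}]
\node[ag] (dxp) at (0,2.8) {$d_x^+$};
\node[ag] (dxm) at (1.6,2.8) {$d_x^-$};
\node[ag] (dyp) at (4,2.8) {$d_y^+$};
\node[ag] (dym) at (5.6,2.8) {$d_y^-$};
\node[ag] (xp) at (0,1.5) {$x^+$};
\node[ag] (xm) at (1.6,1.5) {$x^-$};
\node[ag] (yp) at (4,1.5) {$y^+$};
\node[ag] (ym) at (5.6,1.5) {$y^-$};
\node[ag] (ep) at (2,0) {$e^+$};
\node[ag] (em) at (3.6,0) {$e^-$};
\foreach \a/\b in {dxp/xp,dxm/xm,dyp/yp,dym/ym,xp/ep,yp/ep,xm/em,ym/em}
  \draw[->] (\a) -- (\b);
\draw[<->] (xp) -- (xm);
\draw[<->] (yp) -- (ym);
\end{tikzpicture}
\caption{The graph $G_H$ when $H$ is a single edge $e=xy$.}
\label{fig:graph}
\end{figure}

There are $n=4N+2M$ agents, each of in-degree at most two.
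We study the network $(G_H,\frac12,p)$, and everything below holds under both rules.

\paragraph{Ordering-cut relation.}
For an ordering $\sigma$, let $S_\sigma=\{x:\sigma(x^+)>\sigma(x^-)\}$.
Call $\sigma$ \emph{layered} if it lists all sources, then all twins, then all listeners.
Every vertex set of $H$ equals $S_\sigma$ for some layered $\sigma$.

\subsection{Gadget Learning Rates}

Take three independent votes with accuracies $p,\alpha,\beta$.
Their majority is correct if the last two are correct, or if the last two disagree and the first is correct.
This has probability
\[
f(\alpha,\beta):=\alpha\beta+p\bigl(\alpha(1-\beta)+\beta(1-\alpha)\bigr)=p(\alpha+\beta)-(2p-1)\alpha\beta .
\]
The function $f$ is increasing in each argument on $[0,1]^2$, since making a vote correct cannot spoil a correct majority.
Put
\[ r:=f(p,p)=p^2(3-2p). \]
Then $r-p=p(1-p)(2p-1)>0$ and $1-r=(1-p)^2(1+2p)>0$.

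\begin{lemma}[One agent]\label{lem:agent}
Suppose that $v$ observes at most two agents, whose announcements are independent and have accuracies in $[p,r]$.
\begin{enumerate}
\item[(a)] If $v$ observes two agents, of accuracies $\alpha$ and $\beta$, then her accuracy is $f(\alpha,\beta)$.
\item[(b)] Otherwise her accuracy is at most $r$. It equals $p$ if she observes nobody, or one agent of accuracy $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The signal $s_v$ is independent of the earlier announcements, so all inputs of $v$ are independent.
Give an input of accuracy $t$ the weight $w(t)=t/(1-t)>1$.
By Bayes' formula, the posterior odds of $\theta=1$ are the product of the weights of the inputs equal to $1$, divided by the product of the weights of those equal to $0$.

(a) All three weights lie in $[w(p),w(r)]$, and $p>\frac12$ gives
\[ w(r)=w(p)^2\cdot\frac{3-2p}{1+2p}<w(p)^2 . \]
So any two inputs outweigh the third.
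Thus $v$ announces the majority of her inputs under both rules, and her accuracy is $f(\alpha,\beta)$.

(b) Under $\mu^M$, or if she observes nobody, $v$ announces $s_v$ and has accuracy $p$.
A Bayesian who observes one agent of accuracy $\alpha>p$ copies that agent and has accuracy $\alpha\le r$.
If $\alpha=p$, she tosses a coin when her two inputs disagree, and has accuracy $p^2+\frac12\cdot2p(1-p)=p$.
\end{proof}

Given $\sigma$, assign to each agent $v$ a number $t_v$:
\[
t_v=\begin{cases}
p & \text{if $v$ is a source or the earlier twin of its cell,}\\
r & \text{if $v$ is the later twin of its cell,}\\
f(t_u,t_{u'}) & \text{if $v$ is a listener with in-neighbors $u,u'$.}
\end{cases}
\]

\begin{lemma}[Gadget LRs]\label{lem:gadget}
Under every ordering, each agent $v$ of $G_H$ has accuracy at most $t_v$.
Under a layered ordering, her accuracy equals $t_v$.
\end{lemma}

\begin{proof}
A source observes nobody, and the earlier twin of a cell observes at most her own source.
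By Lemma~\ref{lem:agent}(b), these agents have accuracy $p$.

The later twin observes the earlier twin and possibly her own source.
These two announcements are independent, since the earlier twin does not see that source.
By Lemma~\ref{lem:agent}, the later twin has accuracy $f(p,p)=r$ if her source precedes her, as in a layered ordering, and $p$ otherwise.

Now let $v$ be a listener.
Her in-neighbors $u,u'$ lie in different cells.
No arc enters a cell from outside, so $a_u$ and $a_{u'}$ depend on disjoint sets of signals and coins, and are independent.
We have just seen that their accuracies satisfy $p\le\alpha\le t_u\le r$ and $p\le\beta\le t_{u'}\le r$.
If $v$ observes both, her accuracy is $f(\alpha,\beta)\le t_v$.
In a layered ordering she does observe both, and $\alpha=t_u$, $\beta=t_{u'}$, so equality holds.
If she does not observe both, her accuracy is at most $r=f(p,p)\le t_v$.
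\end{proof}

\subsection{Optimal Ordering}

Define
\[
A:=3p+r,\qquad B:=f(p,p)+f(r,r),\qquad \Delta:=2f(p,r)-B .
\]
The linear terms of $f$ cancel in $\Delta$, leaving
\[ \Delta=(2p-1)(r-p)^2>0 . \]

\begin{lemma}[Optimal ordering]\label{lem:opt}
Every ordering $\sigma$ satisfies
\begin{equation}\label{eq:bound}
\clr(\sigma)\le NA+MB+\Delta\cut(S_\sigma),
\end{equation}
with equality if $\sigma$ is layered. Consequently,
\begin{equation}\label{eq:opt}
\clr^*=NA+MB+\Delta\mc(H).
\end{equation}
\end{lemma}

\begin{proof}
We add up the numbers $t_v$ and apply Lemma~\ref{lem:gadget}.
Each cell contributes $A$.
Consider an edge $xy$.
If $S_\sigma$ does not cut it, the later twins of $x$ and $y$ have the same sign, so its two listeners contribute $f(r,r)+f(p,p)=B$.
If $S_\sigma$ cuts it, the later twins have opposite signs, so its listeners contribute $2f(p,r)=B+\Delta$.
This proves~\eqref{eq:bound} and its equality case.
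Since $\Delta>0$ and every cut arises from a layered ordering, \eqref{eq:opt} follows.
\end{proof}

\subsection{Picking the Epsilon}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $(H,k)$, output the network $(G_H,\frac12,p)$ and the rational number $\varepsilon$ defined by
\begin{equation}\label{eq:eps}
1-\varepsilon=\frac{NA+MB+\Delta k}{4N+2M}.
\end{equation}
This takes polynomial time.
The numerator equals $NA+(M-k)B+2kf(p,r)$, which is a sum of $4N+2M$ numbers from $(0,1)$, so $\varepsilon\in(0,1)$.
By~\eqref{eq:opt}, $\lr^*\ge1-\varepsilon$ if and only if $\mc(H)\ge k$.
\end{proof}

\subsection{Generalization to a Constant Threshold}

The threshold in~\eqref{eq:eps} depends on the instance, as it does in~\cite{UWG}.
Padding removes this dependence.

\begin{corollary}
For every real $p\in(\frac12,1)$ there is a constant $\varepsilon_p\in(0,1)$ such that, under either rule, it is \NP-hard to decide for a given $G$ whether the network $(G,\frac12,p)$ has $\lr^*\ge1-\varepsilon_p$.
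\end{corollary}

\begin{proof}
Given $(H,k)$, delete the isolated vertices, and add $4k$ triangles and $3M$ single edges as new components.
The new graph has $M'=4M+12k$ edges, and its maximum cut is $\mc(H)+8k+3M$.
This is at least $\frac34M'=3M+9k$ exactly when $\mc(H)\ge k$.
Now add isolated vertices until there are $2M'$ vertices.
For this instance, the threshold~\eqref{eq:eps} is $1-\varepsilon_p=(2A+B+\frac34\Delta)/10$, which depends only on $p$.
The construction of the graph does not use $p$.
\end{proof}

\section{Approximating the Optimal LR}

We use two known facts.
\maxcut{} is \APX-hard under PTAS reductions~\cite{PY,KMSV}, and it is \NP-hard to approximate within any constant factor greater than $\frac{16}{17}$~\cite{Has,TSSW}.

\begin{theorem}\label{thm:apx}
For $q=\frac12$ and every fixed $p\in(\frac12,1)$, \netopt{} is \APX-hard under $\mu^B$ and under $\mu^M$.
It is \NP-hard to approximate within any constant factor greater than $1-\Delta/340$.
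\end{theorem}

\begin{proof}
We may assume that $H$ has no isolated vertices, so $N\le2M$.
A uniformly random cut contains half the edges on average, so $M\le2\mc(H)$.
Hence $\clr^*\le n\le10M\le20\mc(H)$.
Suppose that an ordering $\sigma$ of $G_H$ has $\lr(\sigma)\ge(1-\eta)\lr^*$.
Subtracting~\eqref{eq:bound} from~\eqref{eq:opt} gives
\[
\Delta\bigl(\mc(H)-\cut(S_\sigma)\bigr)\le\clr^*-\clr(\sigma)\le\eta\,\clr^*\le20\eta\mc(H).
\]
So the set $S_\sigma$, which is read off directly from $\sigma$, satisfies $\cut(S_\sigma)\ge(1-20\eta/\Delta)\mc(H)$.
As $\Delta$ is a positive constant, this is a PTAS reduction from \maxcut{}.
For $\eta<\Delta/340$ the resulting factor exceeds $\frac{16}{17}$.
\end{proof}

We have not optimized the factor.
For Bayesian agents with $p$ close to $1$, the explicit factor stated in~\cite[Corollary 5.2]{UWG} is numerically stronger, and we do not reprove that constant.

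\section{Conclusion}

The hardness of ordering agents needs neither correlated inputs nor nearly perfect signals.
It already follows from the diminishing returns of a three-way vote, which is why one reduction serves both Bayesian and majority agents.

\subsection*{Future Work}

For fixed $p$, every agent in our networks has accuracy at most $f(r,r)<1$.
Our reduction therefore does not address the asymptotic form of the question in~\cite{LCLG}, where one must distinguish learning rates tending to $1$ from rates bounded away from $1$.
It also relies on directed arcs to keep the cells independent.
It would be interesting to find an equally short argument for undirected networks.

\end{document}
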